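# ONE LAYER OR ALL OF THEM: A DICHOTOMY FOR DEPTH SEPARATION WITH INTRA-LAYER LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Depth separation theorems exhibit functions that are cheap for deep ReLU networks and exponentially expensive for shallow ones. Links between neurons of the same layer have been proposed as a way to close this gap. We show that, for Lipschitz targets and up to quasi-polynomial changes in width, every translation-invariant link pattern saves either at most one layer or all of them. If each neuron receives one link, then $k$ linked layers with arbitrary real weights can be replaced by $k+1$ ordinary layers. The same holds for maxout and max-pooling layers. If each neuron receives two links, even with the fixed weights $+1$ and $-1$, then a single hidden layer simulates every deep network with polynomial overhead. For fixed depth, dimension and accuracy, and polynomial weights, it needs $O(N\log N)$ neurons to simulate $N$, which is optimal up to the logarithm.

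## 1 INTRODUCTION

A standard explanation for the success of deep networks is that removing layers can force an exponential increase in width (Telgarsky, 2016; Eldan & Shamir, 2016; Daniely, 2017). Safran (2026) recently proved this for every pair of adjacent depths. In all these theorems, the neurons of a layer do not communicate.

The paper *Rethink Depth Separation with Intra-layer Links* (Anonymous) asks what happens when they do. It links neurons in pairs, counts the pieces of univariate functions, and lowers the width threshold of several separations by a constant factor. It then suggests that a suitably linked shallow network might match a deep one. Counting pieces cannot settle this suggestion. A network with many pieces need not approximate a given function, and Lipschitz targets do not need many pieces along any line.

We answer the question by simulating whole networks, in both directions.

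1. **One link per neuron saves at most one layer in total** (Theorem 7). Chains may run through entire layers, so $k$ layers of width $w$ can contain a path through $kw$ neurons. Nevertheless, any Lipschitz target that they approximate is approximated equally well, up to $\varepsilon$, by $k+1$ ordinary layers of quasi-polynomial width. The extra layer is necessary when $k=1$ (Proposition 3).
2. **Two links per neuron save all layers** (Theorem 10). One hidden layer obeying $f_i=\sigma(g_i+f_{i-1}-f_{i-2})$ approximates every deep ReLU network with polynomial overhead. These links have no trainable parameters.

Together these results classify all translation-invariant link patterns (Theorem 11).

## 2 RELATED WORK

**Intra-layer links.** Anonymous and Fan et al. (2023) bound the number of pieces of linked networks. The latter also give fast approximation of polynomials under dense linking. These works concern complexity measures and particular targets, whereas we treat arbitrary networks.

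**Removing layers.** A maximum can be approximated efficiently with two hidden layers (Safran et al., 2024), so replacing $k$ maxout layers one at a time uses $2k$ ReLU layers. Without a limit on width, two hidden layers suffice altogether (Brunck et al., 2026). Our bound of $k+1$ draws on circuit complexity. Absorbing AND gates into majority gates at quasi-polynomial cost goes back to Allender (1989), Beigel et al. (1991) and Tarui (1993). The closest Boolean counterpart of our setting is the majority-depth of Maciel & Thérien (1998). Removing large weights at the price of one layer is due to Goldmann et al. (1992), and linearizing an analog network along its paths is due to Maass (1997).

**Simulating deep networks.** The closest result is that of Vardi et al. (2022), stated below. They pack a layer into the digits of one real number and process one weight at a time. We also use digit packing, but we process all outgoing weights of a neuron at once, and we use a fixed recurrence. Our way of reading digits is that of non-restoring division. Computing by repeated reduction of one long number also appears in Karloff & Ruzzo (1989).

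## 3 NOTATION AND DEFINITION

**Notation 1 (feedforward networks).** Write $\sigma(t)=\max(t,0)$, $[t]_0^\rho=\min(\sigma(t),\rho)$ and $I=[0,1]^d$. We always count hidden layers. The *cost* of a feedforward network is the maximum of its width and the absolute values of its weights and biases. Lipschitz constants refer to the $\ell_\infty$ norm, logarithms are binary, and $C$ denotes a sufficiently large absolute constant.

**Notation 2 (linked networks).** A linked layer of width $w$ maps $y$ to $(f_1,\dots,f_w)$, where
$$f_i=\sigma\Big(g_i(y)+\sum_{j<i}\lambda_{ij}f_j\Big)$$
and each $g_i$ is affine. A linked network is a composition of such layers followed by an affine map.

**Definition 1 (link patterns).** A layer is *single-link* if for each $i$ at most one $\lambda_{ij}$ is nonzero. It has *pattern* $S$, a finite set of positive integers, if $\lambda_{ij}=0$ whenever $i-j\notin S$. The *two-link layer* is
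$$f_i=\sigma\big(g_i(y)+f_{i-1}-f_{i-2}\big),\qquad f_0=f_{-1}=0.\tag{1}$$

The pairs studied by Anonymous, and chains of any length, are single-link.

**Definition 2 (polyhedral layers).** A *polyhedral layer of complexity $n$* is a map between spaces of dimension at most $n$ of the form
$$y\mapsto\sum_{j=1}^n\mathbf 1[y\in P_j]\,A_j(y).$$
Here each $A_j$ is affine, and each $P_j$ is defined by at most $n$ strict or weak affine inequalities. All coefficients are arbitrary real numbers.

## 4 A DICHOTOMY FOR DEPTH SEPARATION WITH INTRA-LAYER LINKS

We first recall two results for comparison. Neither is used in our proofs.

**Theorem 1 (Depth separation $k+1$ vs $k$; Safran, 2026).** *For $d\ge2$ and $k\ge1$, there are a $[0,1]$-valued network with $k+1$ hidden layers of width $O(d^4)$ and a distribution of radius $2^{O(kd^3)}$ under which every feedforward network with $k$ hidden layers of width at most $2^d/(2dk)$ has mean squared error at least $1/24$.*

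**Theorem 2 (Narrow simulation; Vardi et al., 2022).** *Under a bounded density on $I$, a network of width $w\ge d$ and depth $k$ is approximated with high probability by one of width $\max(d+2,10)$ and depth $\tilde O(w^2k^2)$. The notation hides logarithms of the width, the weight bound and the inverse accuracy.*

### 4.1 ONE LINK PER NEURON SAVES AT MOST ONE LAYER

We rewrite each linked layer as a layer of conjunctions of threshold functions. We then realize each such conjunction by one random hidden layer.

#### 4.1.1 POLYHEDRAL DECOMPOSITION

**Lemma 3.** *A single-link layer of width $w$ on $\mathbb R^p$ is a polyhedral layer of complexity $\max(p,(w+2)^3)$. This remains true if it is followed by a scalar affine output.*

*Proof.* Following Hanin & Sellke (2017), a *string* of length $r$ is a function $M=c_1\circ\dots\circ c_{r-1}(\ell_r)$. Here the $\ell_t$ are affine functions of $y$, and $c_t$ is either $\max(\ell_t,\cdot)$ or $\min(\ell_t,\cdot)$. A scalar multiple of a string is a string. For affine $g,a$ and $a'=g+\lambda a$, we have
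$$\sigma\big(g+\lambda(a+M)\big)=a'+\max(-a',\lambda M).$$
By induction, each neuron is an affine function plus a string of length at most $w+1$.

Given a string, put $\ell_{r+1}=\ell_r$, $c_r=\max(\ell_r,\cdot)$ and $c_{r+1}=\min(\ell_r,\cdot)$. Then $M=c_1\circ\dots\circ c_{r+1}(0)$. Call $t$ *lower* if $c_t$ is a maximum, and *upper* otherwise. Call $t$ *consistent* at $y$ if $\ell_i(y)<\ell_j(y)$ for all lower $i\le t$ and upper $j\le t$. In that case $c_1\circ\dots\circ c_t$ is the projection onto the interval between the largest lower value and the smallest upper value.

The index $r+1$ is never consistent, so there is a first inconsistent index $t$. If $t$ is lower, let $j<t$ be the first upper index with the smallest value. Then $\ell_t\ge\ell_j$, and hence $M=\ell_j$. The case of an upper $t$ is symmetric.

The points $y$ with a given pair $(t,j)$ are described by the consistency of $t-1$, the choice of $j$, and one comparison of $\ell_t$ with $\ell_j$. This takes at most $(w+2)^2$ inequalities. Each neuron has at most $\binom{w+2}{2}$ pairs, and the output bias needs one more term. ∎

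#### 4.1.2 CONJUNCTIONS IN ONE HIDDEN LAYER

A *threshold function* on $\{0,1\}^m$ is the indicator of a half-space. A *test* is a function $\mathbf 1[e(z)=0]$, where $e$ is affine with integer coefficients. A product of tests is again a test: if $K$ is an integer and $|e_i|<K$ on the cube, then
$$e_0=\dots=e_{D-1}=0\iff\sum_iK^ie_i=0.\tag{2}$$
The next two lemmas are known. We include their short proofs.

**Lemma 4 (Hofmeister, 1996; Hansen & Podolskii, 2010).** *There is an absolute constant $C_0$ such that, for $m\ge2$, every threshold function on $\{0,1\}^m$ is a sum of at most $m^{C_0}$ tests with coefficients of $m^{O(1)}$ bits.*

*Proof.* By Muroga (1971), the function equals $\mathbf 1[\sum_{i=0}^ma_iz_i>0]$, where $z_0=1$ and the $a_i$ are integers with $|a_i|<2^J$, $J=O(m\log m)$. Put $E_j=\sum_i\lfloor a_i/2^j\rfloor z_i$. Then $0\le E_j-2E_{j+1}\le m+1$ and $E_J\le0$. Therefore
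$$\mathbf 1[E_0>0]=\sum_{j<J}\mathbf 1[E_j>0\ge E_{j+1}].$$
On the $j$-th event, $1\le E_j\le m+1$ and $-m\le E_{j+1}\le0$. Enumerate these values and apply (2). ∎

**Lemma 5 (Beigel et al., 1991; Tarui, 1993; Aspnes et al., 1994).** *For $r\ge2$ and $0<\delta\le1/2$, there are random sets $U_1,\dots,U_D\subseteq\{1,\dots,r\}$, with $D=O(\log r\log(1/\delta))$, such that each $t\in\{0,1\}^r$ satisfies*
$$\prod_{i=1}^r(1-t_i)=\prod_{j=1}^D\Big(1-\sum_{i\in U_j}t_i\Big)\tag{3}$$
*with probability at least $1-\delta/2$.*

*Proof.* For each $s=1,\dots,\lceil\log 2r\rceil$, draw $\lceil C\log(1/\delta)\rceil$ sets, including each index independently with probability $2^{-s}$. If $t=0$, both sides equal 1. Otherwise, some $s$ has $1/4<2^{-s}\sum t_i\le1/2$. Each set drawn for this $s$ contains exactly one nonzero coordinate with probability at least $1/8$. One such set makes the right side vanish. ∎

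In the next two propositions, $r,d\le m$, the numbers $\delta,\gamma\le1/2$ are at least $m^{-O(1)}$, and $D$ is as in Lemma 5.

**Proposition 1 (Boolean inputs).** *Let $\phi$ be a product of at most $r$ threshold functions on $\{0,1\}^m$. There are $\eta\ge m^{-O(D)}$ and a random one-hidden-layer network $\mathcal N$ of cost $m^{O(D)}$ with the following property. For each $z\in\{0,1\}^m$, with probability at least $1-\delta$,*
$$\mathcal N(z')=\phi(z)\quad\text{whenever }\|z'-z\|_\infty\le\eta .$$
*If $\phi$ is a single threshold function, we can also ensure $0\le\mathcal N\le m^{C_0}$ on all of $\mathbb R^m$.*

*Proof.* Apply (3) to the complements of the factors, replace each complement using Lemma 4, and expand. By (2), we obtain a signed sum of at most $T=m^{O(D)}$ tests. Their affine forms take values of at most $L=Dm^{O(1)}$ bits on the cube. The sum equals $\phi(z)$ with probability at least $1-\delta/2$.

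Choose $p$ uniformly among the first $P=\lceil2TL/\delta\rceil$ primes, so that $p\le P^2$. A nonzero integer of $L$ bits has at most $L$ prime divisors. Thus, with probability at least $1-\delta/2$, every test satisfies $e(z)=0\iff p\mid e(z)$.

Reduce the coefficients of $e$ modulo $p$ to $\{0,\dots,p-1\}$, and call the result $\bar e$. Let $\psi$ equal 1 within distance $1/4$ of $\{0,p,\dots,(m+1)p\}$, equal 0 at distance at least $1/2$ from this set, and be linear in between. It is a combination of $4(m+2)$ ReLUs. With $\eta=1/(4mP^2)$ we have $|\bar e(z')-\bar e(z)|\le1/4$, and so
$$\psi(\bar e(z'))=\mathbf 1[p\mid e(z)].$$
Replace each test by $\psi\circ\bar e$.

For a single threshold function, skip (3) and use Lemma 4 directly. The network is then a sum of at most $m^{C_0}$ functions with values in $[0,1]$. ∎

**Proposition 2 (Real inputs).** *Let $\phi$ be a product of at most $r$ indicators $\mathbf 1[\ell_i>0]$ or $\mathbf 1[\ell_i\ge0]$ on $\mathbb R^d$, where $\ell_i$ is affine and $\|\nabla\ell_i\|_1=1$. Let $m^{-O(D)}\le\eta\le1$. There is a random one-hidden-layer network $\mathcal N$ of cost $m^{O(D)}$ such that, for each $y\in[-1,2]^d$ with $\min_i|\ell_i(y)|\ge\gamma$,*
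$$\Pr\big(|\mathcal N(y)-\phi(y)|\le\eta\big)\ge1-\delta .$$

*Proof.* We may assume that no factor is constant on $[-1,2]^d$. Then $|\ell_i|\le3$ on this box. Put $\theta_i=-\ell_i(y)/3$. Expanding (3) gives a signed sum of at most $T=(r+1)^D$ products, each with at most $D$ factors $\mathbf 1[\theta_i>0]$.

Let $q(\theta)$ be the probability that a binomial variable with parameters $R$ and $(1+\sin\theta)/2$ exceeds $R/2$. This is a trigonometric polynomial of degree at most $R$ with values in $[0,1]$, so its Fourier coefficients have modulus at most 1. Hoeffding's inequality gives
$$|q(\theta)-\mathbf 1[\theta>0]|\le e^{-R\gamma^2/72}\qquad(\gamma/3\le|\theta|\le1).$$
Choose $R=m^{O(1)}$ so that this is at most $\eta/(2TD)$. Replacing every indicator by $q(\theta_i)$ then changes the sum by at most $\eta/2$.

Expand again and take real parts. This gives at most $T'=T(2R+1)^D$ terms $c\cos a(y)$, where $|c|\le1$, $a$ is affine, and $|a|\le RD+\pi$ on the box. Replace the cosine by its piecewise linear interpolant of mesh $\eta/(2T')$. The additional error is at most $\eta/2$, and the resulting network has cost $m^{O(D)}$. ∎

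#### 4.1.3 REMOVING THE LINKS

**Theorem 6 (Polyhedral layers, $k$ vs $k+1$).** *Let $\Phi=\Phi_k\circ\dots\circ\Phi_1:\mathbb R^d\to\mathbb R$ be a composition of polyhedral layers of complexity $n\ge5$. Let $u$ be uniform on $[-1/n,1/n]^d$, and put $Q=\exp(Ck^2\log^3n)$.*

*(a) Some feedforward network $G$ with $k+1$ hidden layers and cost at most $Q$ satisfies*
$$\big|G(x)-\mathbb E\,[\Phi(x+u)]_0^1\big|\le7/n\qquad\text{for all }x\in I.$$

*(b) If $k\ge2$, there is a random feedforward network $G$ with $k$ hidden layers and width at most $Q$ with the following property. For each $x\in I$, with probability at least $1-2/n$, we have $G(x)=\Phi(\hat x)$ for some $\hat x$ with $\|\hat x-x\|_\infty\le2/n$.*

*Proof.* **Step 1: random rounding.** Put $h=n^{-5}$, and let $v$ be uniform on $[0,h]^d$ and independent of $u$. Let $x'=x+u$, and obtain $\hat x$ by rounding $x'$ down to the grid $v+h\mathbb Z^d$.

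The vector $x'-\hat x$ is uniform on $[0,h)^d$ and independent of $u$. Hence the laws of $x'$ and $\hat x$ differ by at most $dhn/2\le1/n$ in total variation. If $\ell$ is affine with $\|\nabla\ell\|_1=1$, one of its coefficients has size at least $1/n$. Conditioning on the other coordinates of $u$ gives
$$\Pr_u\big(|\ell(x')|\le t\big)\le n^2t.\tag{4}$$

**Step 2: a Boolean description.** Fix $u,v$, and write $P_{tj},A_{tj}$ for the data of $\Phi_t$. Define
$$y_1=\sum_j\mathbf 1[x'\in P_{1j}]A_{1j}(\hat x),\qquad y_t=\Phi_t(y_{t-1})\quad(t\ge2).$$
We attach a list of bits to each level. Every list contains the constant 1, together with the following bits.

- Level 0 has $\mathbf 1[x_i'\ge s]$, for each $i\le d$ and each grid value $s\in[-1,2]$ of coordinate $i$.
- Level 1 has $z\cdot\mathbf 1[x'\in P_{1j}]$, for each $j$ and each bit $z$ of level 0.
- Level $t\ge2$ has $z\cdot\mathbf 1[y_{t-1}\in P_{tj}]$, for each $j$ and each bit $z$ of level $t-1$.

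Each list has at most $m=n^{2k+7}$ entries. The point $\hat x$ is a linear function of the bits of level 0. By induction, $y_t$ is a linear function of the bits of level $t$. Consequently, each bit of level $t\ge2$ is a product of at most $n+1$ threshold functions of the preceding list. Each bit of level 1 is a product of at most $n+1$ half-space indicators of $x'$.

Put
$$Y(x)=\frac1n\sum_{j=1}^n\mathbf 1[y_k\ge j/n],$$
so that $|Y(x)-[y_k]_0^1|\le1/n$. We have $y_k=\Phi(\hat x)$ unless one of the $n^2$ inequalities of $\Phi_1$ distinguishes $x'$ from $\hat x$. By (4), this has probability at most $n^4h=1/n$. Together with Step 1, this gives
$$\big|\mathbb E\,Y(x)-\mathbb E\,[\Phi(x+u)]_0^1\big|\le3/n.\tag{5}$$

**Step 3: a random network.** Take $r=n+1$, $\delta=m^{-C_0-3}$ and $\gamma=\delta/n^4$. Then $D=O(k\log^2n)$.

Apply Proposition 1 to each bit of levels $2,\dots,k$, and its single-threshold version to the $n$ summands of $Y$. Let $\eta$ be the smallest of the resulting tolerances. Apply Proposition 2, with this $\eta$, to each bit of level 1, absorbing $u$ into the biases. Stack these networks and merge consecutive affine maps. The result $G_0$ has $k+1$ hidden layers and cost at most
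$$Q_0=m^{O(D)}=\exp\big(O(k^2\log^3n)\big).$$

Fix $x$. By (4), the margin hypothesis of Proposition 2 fails for a given bit with probability at most $\delta$. Given $u$ and $v$, the true input of each subnetwork is fixed, so the propositions apply to it. The probability of any failure is therefore at most
$$(m+km+n)\delta\le m^{-C_0-1}.$$
In the absence of failure, level 1 is computed within $\eta$, all later levels are computed exactly, and $G_0(x)=Y(x)$.

For (b), omit the last hidden layer and output the linear function $y_k$ of the bits of level $k$. By the above and Step 2, the output is $\Phi(\hat x)$ with probability at least $1-2/n$.

**Step 4: averaging.** We always have $0\le G_0\le m^{C_0}$, including after a failure. Hence
$$|\mathbb EG_0(x)-\mathbb EY(x)|\le1/n.\tag{6}$$
Every realization of $G_0$, and therefore its mean, is Lipschitz with constant $\Lambda_0=(dQ_0^2)^{k+2}$. The cube has a $1/(n\Lambda_0)$-net whose cardinality has logarithm $m^{O(1)}$. By Hoeffding's inequality, some average of $m^{O(1)}$ independent copies of $G_0$ is within $1/n$ of $\mathbb EG_0$ on this net. It is then within $3/n$ on all of $I$. Averaging adds no hidden layer, so (5) and (6) prove (a). ∎

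**Theorem 7 (One link per neuron).** *Let $\tilde F$ have $k$ single-link hidden layers of width at most $w$, with arbitrary real weights. Let $f:I\to[0,1]$ be $\Lambda$-Lipschitz with $\Lambda\ge1$, let $0<\varepsilon\le1/2$, and put*
$$Q=\exp\big(Ck^2\log^3(wd\Lambda/\varepsilon)\big).$$

*(a) Some feedforward network $G$ with $k+1$ hidden layers and cost at most $Q$ satisfies*
$$\|G-f\|_{L^p(I)}\le\|\tilde F-f\|_{L^p(I)}+\varepsilon\qquad\text{for all }1\le p\le\infty.$$

*(b) If $k\ge2$, then for every probability measure $\mu$ on $I$, some feedforward network $G$ with $k$ hidden layers and width at most $Q$ satisfies*
$$\mu\big\{|G-f|>\|\tilde F-f\|_{L^\infty(I)}+\varepsilon\big\}\le\varepsilon .$$

*Proof.* By Lemma 3, Theorem 6 applies to $\tilde F$ with $n=\lceil(w+2)^3+Cd\Lambda/\varepsilon\rceil$. Precompose its networks with $\kappa(x)=(2/n)(1,\dots,1)+(1-4/n)x$. Every point within $2/n$ of $\kappa(x)$ lies in $I$ and is within $4/n$ of $x$.

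Let $\Delta=|[\tilde F]_0^1-f|$, so that $\Delta\le\min(1,|\tilde F-f|)$. Theorem 6(a) gives
$$|G(x)-f(x)|\le\mathbb E\,\Delta(\kappa(x)+u)+(7+4\Lambda)/n .$$
By Minkowski's inequality and a change of variables, the first term has $L^p$ norm at most
$$(1-4/n)^{-d}\|\Delta\|_p\le\|\tilde F-f\|_p+O(d/n).$$
This proves (a). For (b), integrate the failure probability in Theorem 6(b) over $\mu$, and fix a realization that is at least as good as the average. ∎

**Remark 1 (Other layers).** Only Definition 2 matters in this proof. Theorem 7 therefore covers maxout and max-pooling layers, with $w$ counting the affine functions being compared. Shortcuts between layers are covered by carrying earlier outputs as extra coordinates, which replaces $w$ by $d+kw$.

**Remark 2 (Small groups).** Suppose the links are confined to groups of $H$ neurons, with arbitrary acyclic wiring inside each group. A group has at most $2^H$ activation regions, each defined by $H$ inequalities. We may then take singletons in (3), so that $D=H+1$. For fixed $k$ and $H$, the bound $Q$ becomes polynomial in $wd\Lambda/\varepsilon$. In particular, this holds for linked pairs.

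**Proposition 3 (The extra layer is needed for $k=1$).** *For even $d$, one single-link layer of width $d$, with all link weights $-1$, computes a 2-Lipschitz function $f:I\to[0,1]$ such that every one-hidden-layer feedforward network uniformly within $1/4$ of $f$ has cost $2^{\Omega(\sqrt d)}$.*

*Proof.* See Appendix A. ∎

### 4.2 TWO LINKS PER NEURON SAVE ALL LAYERS

For a fixed input, a chain transforms its state by monotone maps. A second link lets the layer fold its state, and we show that folding is enough to run programs.

#### 4.2.1 A REGISTER INSIDE A LAYER

We build the layer (1) one neuron at a time. It *ends in* $(p,q)$ if, on $I$, its last two outputs differ from the functions $p,q$ by affine functions. It *holds* $s$ if it ends in $(0,s)$. Thus a layer that holds $s$ also holds $s+\ell$ for every affine $\ell$, and the empty layer holds every constant.

**Lemma 8.** *Suppose a two-link layer holds $s$, and let $\rho>0$. By appending at most 11 neurons, we can make it hold $|s|$, or hold $s-[s]_0^\rho$, or have last output exactly $\rho-[s]_0^\rho$.*

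*Proof.* If the layer ends in $(p,q)$, the next $g_i$ can cancel the affine discrepancies. The next output can therefore be $\sigma(q-p+a)$ for any constant $a$. All functions involved are bounded on $I$. Taking $a$ zero, very large or very negative gives the moves
$$\mathsf R:\ \sigma(q-p),\qquad\mathsf L:\ q-p,\qquad\mathsf Z:\ 0,$$
where $\mathsf L$ is up to an additive constant. The moves $\mathsf{Z,L,Z,L}$ turn $(p,q)$ into $(0,q)$. It is thus enough to produce the desired function as a last output.

Write $s^\pm=\sigma(\pm s)$. Starting from $(0,s)$, the moves $\mathsf{R,L,L,L,L,R,L}$ produce
$$s^+,\quad s^-,\quad -s,\quad -s^+,\quad -s^-,\quad s^+,\quad |s|.$$
Alternatively, after the first three moves take $a=\rho$. This produces $\sigma(\rho-s^+)=\rho-[s]_0^\rho$. The layer now ends in $(-s,-[s]_0^\rho)$, and one move $\mathsf L$ gives $s-[s]_0^\rho$. ∎

#### 4.2.2 EXECUTING A PROGRAM

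**Definition 3 (programs).** An *$H$-bit program* with $J$ lines computes the integers
$$q_j=a_j+\sum_{i<j}\sum_{t=0}^{H-1}a_{jit}\,\mathrm{bit}_t(q_i)-\chi_{j-1},\qquad j=1,\dots,J.$$
The coefficients are integers, and $\mathrm{bit}_t$ is the binary digit of weight $2^t$. Some lines $j<J$ are *queries*. A query has an affine function $\ell_j$ and sets $\chi_j=\mathbf 1[q_j>\ell_j(x)]$. All other $\chi_j$, including $\chi_0$, are zero. The program *runs with margin $\tau$* at $x$ if $0\le q_j<2^H$ for all lines and $|q_j-\ell_j(x)|\ge\tau$ for all queries.

**Lemma 9.** *Given such a program, $0<\tau\le1$ and $Z>0$, one two-link layer of width $O(JH)$ computes a function $I\to[0,1]$ that equals $[q_J/Z]_0^1$ wherever the program runs with margin $\tau$.*

*Proof.* Put
$$V=2^{H+1}+\max_j\Big(2|a_j|+3+2\sum_{i,t}|a_{jit}|\Big),\qquad K=\lceil4V/\tau\rceil .$$
We describe a fixed sequence of operations, and follow it at an input where the program runs with margin $\tau$. The layer will hold $|r|$, where $r=\sum_jv_jK^{-j}$ encodes integer cells $v_1,\dots,v_J$. Initially,
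$$v_j=2a_j+1+\sum_{i,t}a_{jit}.$$
All updates below keep $|v_j|\le V$. So, when the cells before $j$ are zero,
$$r=K^{-j}(v_j+\xi),\qquad|\xi|\le V/(K-1)\le\tau/2.\tag{7}$$
In particular, $r$ has the sign of $v_j$ if $v_j\ne0$.

We maintain the following invariant: when line $j$ begins, all earlier cells are zero and $v_j=2q_j+1$. It holds for $j=1$. We process a line $j<J$ in two stages.

*Answering a query.* This stage is used only if line $j$ is a query. Since $v_j>0$, the layer holds $r$ itself. Put $\ell=K^{-j}(2\ell_j+1)$ and $\rho=2K^{-j-1}$. By (7) and the margin, $r-\ell\ge\rho$ if $\chi_j=1$, and $r-\ell<0$ otherwise. Apply Lemma 8 to $r-\ell$ and add $\ell$ back. The layer then holds
$$r-[r-\ell]_0^\rho=r-2\chi_jK^{-j-1}.$$
This subtracts $2\chi_j$ from $v_{j+1}$ and leaves $r$ positive.

*Reading the cell.* For $t=H,H-1,\dots,0$, apply $s\mapsto|s+\alpha_t|$, where
$$\alpha_t=-2^tK^{-j}+\sum_{i>j}a_{ijt}K^{-i},\qquad a_{ijH}=0.$$
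Let $z_t$ be the sign of $r$ before this step. Then
$$\big||r|+\alpha_t\big|=|r+z_t\alpha_t|.$$
So the step subtracts $z_t2^t$ from $v_j$ and adds $z_ta_{ijt}$ to every later cell $v_i$.

By induction, before step $t$ the cell $v_j$ is odd, satisfies $|v_j|<2^{t+1}$, and has sign $z_t$. After step 0 it is zero. Hence $2q_j+1=\sum_{t=0}^Hz_t2^t$, or equivalently
$$q_j+2^H=\sum_{t=0}^H\frac{1+z_t}{2}\,2^t .$$
Thus $1+z_t=2\,\mathrm{bit}_t(q_j)$ for $t<H$. The term $a_{ijt}$ initially present in $v_i$ has become $2a_{ijt}\mathrm{bit}_t(q_j)$. This proves the invariant for line $j+1$.

When line $J$ begins, the layer holds $K^{-J}(2q_J+1)$, and hence $s=2K^{-J}q_J$. Use Lemma 8 with $\rho=2K^{-J}Z$, and let the affine output return $[s]_0^\rho/\rho$. This lies in $[0,1]$ at every input, whether or not the margin holds. We used $O(JH)$ operations, each with at most 11 neurons. ∎

#### 4.2.3 SIMULATING A DEEP NETWORK

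**Theorem 10 (Two links per neuron).** *Let $F:I\to[0,1]$ be computed by an acyclic ReLU network with $N$ hidden neurons, at most $k\ge1$ of them on any path, and weights and biases in $[-B,B]$, where $B\ge1$. For $0<\varepsilon\le1/2$, put*
$$b=k\log\big(B(N+d+1)\big)+\log(1/\varepsilon),\qquad W=Nb+db^2 .$$

*(a) For every probability measure $\mu$ on $I$ and every $\delta>0$, one two-link layer of width $O(W)$ computes a function $\tilde F:I\to[0,1]$ with $\mu\{|\tilde F-F|>\varepsilon\}\le\delta$.*

*(b) One two-link layer of width $O(Wd/\varepsilon)$ computes a function $\tilde F$ with $\|\tilde F-F\|_{L^\infty(I)}\le\varepsilon$.*

*The implied constants are absolute.*

*Proof.* Put $A=B(N+d+1)$, and choose an integer $c=O(b)$ with $(2k+3)A^{k+1}2^{-c}\le\varepsilon/2$. For a shift $\theta\in[0,1)$, we construct a $6c$-bit program.

**Step 1: reading the input.** For each coordinate, let $y=2^cx_i+\theta$. We find the digits $\beta_c,\dots,\beta_0$ of $\lfloor y\rfloor$ by binary search. A query compares $2^t+\sum_{t'>t}2^{t'}\beta_{t'}$ with $y$, and the next line is $\beta_t=1-\chi$. This gives the digits of $\hat x_i=2^{-c}\lfloor y\rfloor\in[0,1]$, and $|\hat x_i-x_i|\le2^{-c}$.

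**Step 2: rounding the network.** Since $F\ge0$, we treat the output as one more ReLU neuron. Round all parameters toward zero to multiples of $2^{-c}$. Evaluate the network at $\hat x$, rounding each activation down to a multiple of $2^{-c}$.

The level of a neuron is the largest number of neurons on a path ending at it. At level $t$, both the true and the rounded pre-activations are at most $A^t$ in absolute value. The largest error $e_t$ at levels up to $t$ satisfies
$$e_0\le2^{-c},\qquad e_t\le Ae_{t-1}+2A^t2^{-c}.$$
Hence $e_t\le(2t+1)A^t2^{-c}$, and the output error is at most $\varepsilon/2$.

**Step 3: two lines per neuron.** Process the neurons in topological order. If $\hat g$ is a rounded pre-activation, then $\Gamma=2^{2c}\hat g$ is an affine function, with integer coefficients, of bits already computed. Also $|\Gamma|<2^{3c}$. Add the lines
$$q=\Gamma+2^{3c},\qquad q'=\sum_{t<3c}4^t\big(\mathrm{bit}_t(q)+\mathrm{bit}_{3c}(q)\big).$$
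We have $\mathrm{bit}_{3c}(q)=\mathbf 1[\Gamma\ge0]$. For $t<3c$, it follows that
$$\mathrm{bit}_{2t+1}(q')=\mathrm{bit}_t(q)\,\mathrm{bit}_{3c}(q)=\mathrm{bit}_t(\sigma(\Gamma)).$$
The rounded activation $\hat f$ is therefore given by
$$2^c\hat f=\sum_{c\le t<3c}2^{t-c}\,\mathrm{bit}_{2t+1}(q'),$$
which has the form that later lines need. The last line is $2^c$ times the rounded output.

All lines have values in $[0,2^{6c})$, and there are $O(N+dc)$ of them. By Lemma 9 with $Z=2^c$, the program is executed by a layer of width $O(W)$, whatever margin we prescribe.

**Step 4: choosing the shift.** Consider the shifts $0,1/M,\dots,(M-1)/M$, and set $\tau=1/(3M)$. The margin can fail only if some $2^cx_i+\theta$ is within $\tau$ of an integer. For each coordinate this happens for at most one shift. Thus every $x$ has at most $d$ bad shifts.

For (a), take $M\ge d/\delta$. Some shift is bad on a set of $\mu$-measure at most $\delta$.

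For (b), take $M=\lceil2d/\varepsilon\rceil$. Place the $M$ constructions consecutively in one layer, separated by two moves $\mathsf Z$, and average their outputs. The error is at most $\varepsilon/2+d/M\le\varepsilon$. ∎

**Remark 3 (Comparison with Theorems 1 and 2).** The weights enter $W$ only through their logarithm, and so does the radius of the domain after rescaling to $I$. Exponential scales, such as the one in Theorem 1, therefore cost only a polynomial factor. Moreover, a two-link layer unrolls into a feedforward network of width $d+2$ that carries $x$ and the last two outputs. For $N=wk$ and $w\ge d$, Theorem 10(a) thus improves the depth in Theorem 2 from $\tilde O(w^2k^2)$ to $\tilde O(wk^2)$, under any distribution.

**Proposition 4 (The dependence on $N$ is nearly optimal).** *For $d=k=2$, $B=O(N)$ and $\varepsilon=1/3$, the width $O(N\log N)$ in Theorem 10(a) cannot be replaced by $o(N)$.*

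*Proof.* See Appendix B. ∎

### 4.3 THE DEPTH SEPARATION THEOREM UNDER EVERY LINK PATTERN

Consider sequences of functions $f_d:[0,1]^d\to[0,1]$ with Lipschitz constants polynomial in $d$. A sequence is *easy* for a type of network if, for every fixed $a>0$, such networks with $\exp((\log d)^{O(1)})$ neurons approximate $f_d$ uniformly within $d^{-a}$. We use three classes of easy sequences.

- $\mathcal F_k$ is the class for $k$ feedforward hidden layers with arbitrary weights.
- $\mathcal L_k^S$ is the class for $k$ hidden layers of pattern $S$ with arbitrary weights.
- $\mathcal F_\infty$ is the class for feedforward networks of unrestricted depth whose weight bound has a quasi-polynomial logarithm.

**Theorem 11 (Dichotomy).** *Let $S$ be any link pattern.*

*(a) If $|S|\le1$, then $\mathcal F_k\subseteq\mathcal L_k^S\subseteq\mathcal F_{k+1}$ for every $k\ge1$.*

*(b) If $|S|\ge2$, then $\bigcup_k\mathcal F_k\subseteq\mathcal F_\infty\subseteq\mathcal L_1^S$.*

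*Proof.* A layer with $|S|\le1$ is single-link, and its links may be set to zero. So (a) follows from Theorem 7(a). That theorem also bounds the weights, which gives $\mathcal F_k\subseteq\mathcal F_\infty$.

Now let $a,a'\in S$ be distinct. The three operations of Lemma 8 can be written as
$$|s|=\sigma(s)+\sigma(-s),\qquad s-[s]_0^\rho=\sigma(s-\rho)-\sigma(-s),\qquad[s]_0^\rho=\sigma(s)-\sigma(s-\rho).$$
Suppose neuron $i$ outputs $s$ up to an affine function. Neurons $i+a$ and $i+a'$ can compute the two ReLUs in any of these formulas. Neuron $i+a+a'$, with a large bias, can then combine them. Each operation thus takes $a+a'$ neurons. The proofs of Lemma 9 and Theorem 10 use only these operations, so they apply to pattern $S$. ∎

**Remark 4 (Transfer of lower bounds).** Fix $k$, a polynomially Lipschitz target and an inverse-polynomial accuracy $\varepsilon$. Suppose that error $2\varepsilon$ requires cost $\exp(d^\alpha)$ with $k+1$ ordinary layers. By Theorem 7, error $\varepsilon$ then requires width $\exp(\Omega(d^{\alpha/3}))$ with $k$ single-link layers, whatever their weights. At larger depths, such ordinary lower bounds face barriers from circuit complexity (Vardi & Shamir, 2020). Any that are proved will apply to single-link networks automatically.

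## 5 DISCUSSION AND CONCLUSION

**Gating and repetition.** Anonymous describes links as acting by gating, and depth as acting by repetition. Our results show where this distinction holds. With one link, each neuron selects among polynomially many affine functions, and the selection can be absorbed into ordinary layers. With two links, repetition takes place inside the layer.

**Limitations.** Theorem 7 has quasi-polynomial overhead for long chains, and we do not know whether polynomial overhead is possible. We prove that its extra layer is necessary only for $k=1$ and for networks of bounded cost. It gives no efficient bound for exponentially steep targets. Theorem 10 uses high-precision parameters and a large output weight, and its layer is evaluated sequentially. It is a statement about expressivity and makes no claim about training or parallel speed.

In summary, a shallow network with intra-layer links can match deep networks, and the two parameter-free links in (1) are enough. With only one link per neuron, all the links in all the layers together save at most one layer on Lipschitz targets, up to quasi-polynomial width.

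## REFERENCES

E. Allender. A note on the power of threshold circuits. *FOCS*, 1989.

Anonymous. Rethink depth separation with intra-layer links. Manuscript under double-blind review.

J. Aspnes, R. Beigel, M. Furst, and S. Rudich. The expressive power of voting polynomials. *Combinatorica*, 14, 1994.

P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

R. Beigel, N. Reingold, and D. Spielman. The perceptron strikes back. *Structure in Complexity Theory*, 1991.

F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

A. Daniely. Depth separation for neural networks. *COLT*, 2017.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

F.-L. Fan, Z.-Y. Li, H. Xiong, and T. Zeng. On expressivity of height in neural networks. arXiv:2305.07037, 2023.

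M. Goldmann, J. Håstad, and A. Razborov. Majority gates vs. general weighted threshold gates. *Computational Complexity*, 2, 1992.

B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.

K. Hansen and V. Podolskii. Exact threshold circuits. *CCC*, 2010.

T. Hofmeister. A note on the simulation of exponential threshold weights. *COCOON*, 1996.

H. Karloff and W. Ruzzo. The iterated mod problem. *Information and Computation*, 80, 1989.

W. Maass. Bounds for the computational power and learning complexity of analog neural nets. *SIAM Journal on Computing*, 26, 1997.

A. Maciel and D. Thérien. Threshold circuits of small majority-depth. *Information and Computation*, 146, 1998.

S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 67, 2003.

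I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

I. Safran, D. Reichman, and P. Valiant. How many neurons does it take to approximate the maximum? *SODA*, 2024.

A. Sherstov. The pattern matrix method. *SIAM Journal on Computing*, 40, 2011.

M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

J. Tarui. Probabilistic polynomials, AC⁰ functions and the polynomial-time hierarchy. *Theoretical Computer Science*, 113, 1993.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

G. Vardi, G. Yehudai, and O. Shamir. Width is less important than depth in ReLU neural networks. *COLT*, 2022.

## A PROOF OF PROPOSITION 3

Let $d=2r$, put $\ell_i=x_i+x_{r+i}-1$ for $i\le r$, and put $\ell_{r+1}=0$. The chain
$$f_i=\sigma(\ell_i-\ell_{i+1}+f_{i-1}),\qquad f_0=0,$$
satisfies $f_i=\max(\ell_1,\dots,\ell_{i+1})-\ell_{i+1}$. So $f=f_r=\max(0,\ell_1,\dots,\ell_r)$ is 2-Lipschitz and $[0,1]$-valued on $I$. To make all link weights $-1$, insert the neuron $\sigma(2-f_i)=2-f_i$ after each $f_i$ and adjust the next bias.

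On inputs $(\xi,\zeta)\in\{0,1\}^r\times\{0,1\}^r$, the function $f$ indicates whether the sets $\xi$ and $\zeta$ intersect. We use the following known bound: every real matrix that is entrywise within $1/3$ of this matrix has rank $2^{\Omega(\sqrt r)}$ (Razborov, 2003; see also Sherstov, 2011).

Suppose a one-hidden-layer network of cost $Q$ is within $1/4$ of $f$. Each neuron has the form $\sigma(\alpha(\xi)+\beta(\zeta))$ with $|\alpha|\le rQ$. Round $\alpha$ to a multiple of $1/(12Q^2)$. The output changes by at most $1/12$, and the matrix of each neuron now has $O(rQ^3)$ distinct rows. The resulting matrix is within $1/3$ of $f$ and has rank $O(rQ^4)$. Hence $Q\ge2^{\Omega(\sqrt r)}$. ∎

## B PROOF OF PROPOSITION 4

Let $h_i(t)=\sigma(1-|nt-i|)$ for $1\le i\le n$. Each $h_i$ is a combination of three ReLUs. For $E\subseteq\{1,\dots,n\}^2$, put
$$F_E(x)=\sum_{i=1}^n\sigma\Big(h_i(x_1)+\sum_{j:(i,j)\in E}h_j(x_2)-1\Big).$$
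This network has two hidden layers, $N=\Theta(n)$ neurons and weights $O(n)$. It takes values in $[0,1]$, and $F_E(i/n,j/n)=\mathbf 1[(i,j)\in E]$.

Take $\mu$ uniform on these $n^2$ points and $\delta<n^{-2}$. If width $w$ suffices in Theorem 10(a) for every $E$, then two-link layers of width $w$, thresholded at $1/2$, shatter the points. An acyclic ReLU architecture with $P$ parameters and $U$ neurons has VC dimension $O(PU)$ (Bartlett et al., 2019). Here $P,U=O(w)$, so $n^2=O(w^2)$ and $w=\Omega(N)$. ∎
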